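# ON LEAST SQUARES LEARNING OF KRONECKER PRODUCT NETS WITH MANY INPUTS AND THE BAI–YIN LIMITS

Claude

*Autonomous unpublished manuscript*

*Keywords and phrases:* orthogonal expansion nets, Kronecker products, least squares, Gram matrix, extreme eigenvalues, Marchenko–Pastur law, random tensors

## 1. INTRODUCTION

Rafajłowicz and Pawlak [22] introduced nets based on orthogonal expansions (OE-nets). Such a net passes each of its $s$ inputs through $l$ orthonormal functions and forms the Kronecker product $v(x)$ of the results. Its $N=l^s$ weights are fitted by least squares to $n$ random examples. The success of learning depends on the Gram matrix

$$G=n^{-1}\sum_{i=1}^n v(x_i)v(x_i)^*. \tag{1}$$

The smallest eigenvalue of $G$ governs the amplification of noise, and its condition number governs the number of epochs. The least squares theorem of [22] asks that $N^2\ln\ln n/n\to0$. Since $N$ is already exponential in $s$, one wants to know how many examples per weight are really needed.

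Three lines of research bear on this question:

A) matrix concentration, which covers all orthonormal systems with $|v|^2=N$ but needs $n$ of order $N\ln N$ [23], [14];

B) results for $n$ proportional to $N$, which assume uniform moment or tail conditions on the linear forms of $v$ [4], [24], [21], [12], [28];

C) results on random Kronecker products, which describe either the bulk of the spectrum or products of few long factors [2], [27], [18], [20], [16], [13].

As far as we know, none of them determines the extreme eigenvalues of $G$ for a net with many inputs and few functions per input. We do this by means of a theorem that does not use the product structure at all.

Call a random vector $v\in\mathbb C^N$ *balanced* if $Evv^*=I$ and $|v|^2=N$ almost surely. Put

$$\rho=N^{-1}\sup_{|f|=1}E|f^*v|^4 .$$

The trivial bound is $\rho\le1$. It is attained when $v$ is a rescaled random coordinate vector, and then about $N\ln N$ examples are needed just to make $G$ invertible. Our main result, Theorem 1, states that for every balanced vector, every $\varepsilon>0$ and all $n\ge N$,

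$$P\Big\{\lambda_{\min}(G)\le\big(1-\sqrt{N/n}\big)^2-\varepsilon\Big\}\le CN\exp(-c\rho^{-1/3}), \tag{2}$$

where $c,C>0$ depend only on $\varepsilon$.

Consequently, if $n/N\to\tau>1$ and $\rho\ln^3N\to0$, then $\lambda_{\min}(G)$ tends in probability to the Bai–Yin limit $(1-\tau^{-1/2})^2$, exactly as for Gaussian vectors. The fourth moments, which are usually assumed bounded, may thus be as large as $o(N/\ln^3N)$. The conclusion can fail when they are of order $N/\ln N$. Theorem 2 gives the limit $(1+\tau^{-1/2})^2$ for the largest eigenvalue, under a condition on one higher moment.

For OE-nets with balanced factors and $n/N\to\tau>1$ we obtain the following.

- For fixed $l$ and $s\to\infty$, we give a necessary and sufficient condition for the lower limit. Both limits hold for the trigonometric net, and for the Legendre net with suitably drawn and weighted examples (Theorem 3).
- For the trigonometric net with arbitrary odd $l\ge3$, the lower limit holds if $s\ge100\ln\ln N$, whereas $\lambda_{\min}(G)\to0$ if $s=o(\ln\ln N)$ (Theorem 4).

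In these nets many inputs make learning easier: any fixed number of examples per weight greater than one is asymptotically enough for stability.

Section 2 discusses earlier work and Section 3 describes the net. Section 4 contains the learning algorithm and auxiliary estimates. The general theorems are proved in Section 5 and applied to the choice of the net in Section 6.

## 2. QUALITATIVE REQUIREMENTS

A bound suited to nets with many inputs has to meet three requirements.

**R1) No logarithmic factor.** The factor $\ln N$ in [23], [14] cannot be removed in general. For an OE-net it equals $s\ln l$, so it makes the number of examples per weight grow with the number of inputs.

**R2) No uniform control of linear forms.** The estimates of [24], [21], [19] use bounded moments or small-ball conditions. The exact limits of [4] were extended to dependent coordinates in [12], [28], under uniform integrability of $|f^*v|^2$ and concentration of projections or quadratic forms.

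These assumptions fail when $l$ is fixed and $s\to\infty$. For a Kronecker power $f$, the variable $|f^*v|^2$ is a product of $s$ independent variables with mean one. Unless they are constant, the product tends to zero in probability and its second moment grows exponentially. A quadratic form that acts on a single input need not concentrate either. Bounds for Kronecker products derived from such assumptions therefore deteriorate exponentially with $s$; see [11].

For fixed $s$ and $l\to\infty$, the largest eigenvalue for random product states was found in [2], and extreme eigenvalues for tensor powers of fixed order were studied in [18]. In [27], slightly fewer than $N$ random tensors are shown to be well conditioned when $s=o(\sqrt{l/\ln l})$. Limiting spectral distributions with a growing number of factors are treated in [20], [16], [13], but such laws do not exclude individual small eigenvalues.

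**R3) The exact constant.** The closest general tools are Tropp's comparison of $\lambda_{\min}$ with a Gaussian matrix [26] and the theory of intrinsic freeness and universality [5], [9]. The universality bounds need summands that are small by a logarithmic factor, which is not so when $n/N$ is bounded. A Gaussian matrix matching two moments of (1) leads at best to the semicircular edge $1-2\sqrt{N/n}$. This is not the right constant, and it is negative for $n<4N$.

Our proof adds examples one at a time, as in the barrier method of [7], [24], [12]. It tracks the trace of a matrix exponential, as in [1]. The resolvent calculation in Lemma 2 follows the classical pattern of [3]. The new ingredients are Lemma 4, which treats the outlying eigenvalues and the bulk in different ways, and Lemma 3, which replaces concentration of quadratic forms by concentration of an averaged operator.

## 3. NET STRUCTURE

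Let the coordinates $x^{(1)},\dots,x^{(s)}$ be independent and identically distributed, and let $\phi$ be a vector of $l$ functions that are orthonormal with respect to their law. The output of the net is a linear form in

$$v(x)=\bigotimes_{j=1}^s\phi(x^{(j)}).$$

If $\phi$ is balanced, so is $v$. There are two main examples.

a) *The trigonometric net.* The coordinates are uniform on $[-1,1]$, the number $l\ge3$ is odd, and $\phi$ consists of $1$, $\sqrt2\cos\pi jx$ and $\sqrt2\sin\pi jx$ for $1\le j\le(l-1)/2$.

b) *The weighted Legendre net.* Start from the first $l\ge2$ orthonormal Legendre polynomials. Draw each coordinate with density $|\phi|^2/l$ with respect to the uniform law, and replace $\phi$ by $\sqrt l\,\phi/|\phi|$. This is the weighted least squares method of [15].

For a balanced $v\in\mathbb C^N$ and an integer $k\ge1$, put

$$\kappa_k(v)=N^{1-k}\sup_{|f|=1}E|f^*v|^{2k},$$

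so that $\rho=\kappa_2$. Since $|f^*v|^2\le N$ and $E|f^*v|^2=1$, Hölder's inequality gives

$$1=\kappa_1\ge\kappa_2\ge\dots,\qquad 1/N\le\rho\le\kappa_k^{1/(k-1)}\quad(k\ge2). \tag{3}$$

The next fact is the usual tensorization argument, as in [8].

**Lemma 1.** *If $v,v'$ are independent and balanced, then $\kappa_k(v\otimes v')\le\kappa_k(v)\kappa_k(v')$.*

*Proof.* Let $K,K'$ be the suprema of the $2k$-th moments for $v,v'$. Write a unit vector as $f=\sum_ie_i\otimes f_i$. Conditioning on $v'$ and then using Minkowski's inequality, we get

$$E|f^*(v\otimes v')|^{2k}\le K\,E\Big(\sum_i|f_i^*v'|^2\Big)^k\le KK'\Big(\sum_i|f_i|^2\Big)^k=KK'.\qquad\square$$

## 4. LEARNING ALGORITHM – AUXILIARY ASYMPTOTIC RESULTS

For real $v$, Algorithm B) of [22] solves the normal equations

$$G\tilde a=\hat a,\qquad \hat a=n^{-1}\sum_{i=1}^ny_iv(x_i).$$

In this section and the next, $v$ is an arbitrary balanced vector and $G$ is formed from $n$ independent copies $v_i$. Put

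$$u_i=v_i/\sqrt N,\qquad t=n/N,\qquad S_n=\sum_{i=1}^nu_iu_i^*=tG.$$

Let $\nu$ be $N$ times the law of $u_1$. It is carried by the unit sphere, and for unit vectors $f,f'$,

$$\int uu^*\,d\nu=I,\qquad \int|f^*u|^2|f'^*u|^2\,d\nu\le\rho. \tag{4}$$

The linear map

$$\Phi(X)=\int(u^*Xu)\,uu^*\,d\nu$$

preserves positivity, the trace and the identity matrix. Diagonalizing $X$ and using (4), we see that

$$\|\Phi(X)\|\le\rho\operatorname{tr}X\qquad\text{for }X\ge0. \tag{5}$$

Let $b_\pm(t)=(\sqrt t\pm1)^2$. The Marchenko–Pastur law $\mu_t$ has density $\sqrt{(b_+-x)(x-b_-)}/(2\pi x)$ on $[b_-,b_+]$ and mass $(1-t)_+$ at zero. Its Stieltjes transform $\gamma(z)=\int(x-z)^{-1}d\mu_t$ satisfies (see [3])

$$\frac1\gamma=\frac t{1+\gamma}-z. \tag{6}$$

In particular,

$$\int\frac{d\mu_t}{b_+-x}=\frac1{\sqrt t+1},\qquad \int\frac{d\mu_t}{x-b_-}=\frac1{\sqrt t-1},\qquad \int\frac{d\mu_t}x=\frac1{t-1}, \tag{7}$$

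the last two for $t>1$.

A *test function* is a smooth real function $h$ on $\mathbb R$ that is constant on some half-line $[L,\infty)$. We write $\mu_t(h)$ for its integral. In Lemmas 2 and 3 we assume $0\le n\le\Lambda N$. The constants there depend only on $\Lambda$, on $L$, and on bounds for the derivatives of $h$ of orders $0,\dots,12$ on $[-1,\infty)$.

Write $\eta=\operatorname{Im}z$ and $\operatorname{Re}X=(X+X^*)/2$. The Helffer–Sjöstrand formula [17] gives, for every matrix $A\ge0$,

$$h(A)=h(L)I+\operatorname{Re}\int\beta(z)(A-z)^{-1}\,d^2z,\qquad|\beta(z)|\le C\eta^{11}. \tag{8}$$

Here $\beta$ does not depend on $A$ and vanishes outside a bounded part of the strip $0<\eta\le1$.

For $R=(A-z)^{-1}$ with $z$ in this strip, and a unit vector $u$, we have

$$(A+uu^*-z)^{-1}=R-\frac{Ruu^*R}{1+u^*Ru},\qquad\frac1{|1+u^*Ru|}\le\frac2\eta. \tag{9}$$

The inequality holds because $(1+u^*Ru)^{-1}=1-u^*(A+uu^*-z)^{-1}u$.

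**Lemma 2.** *For a test function $h$, $\ \|Eh(S_n)-\mu_t(h)I\|\le C\sqrt\rho$.*

*Proof.* The case $n=0$ is trivial. By (8), it suffices to show that

$$\|E(S_n-z)^{-1}-\gamma(z)I\|\le C\sqrt\rho\,\eta^{-11} \tag{10}$$

for bounded $z$ with $0<\eta\le1$. Put $R=(S_{n-1}-z)^{-1}$ and $M=ER$. For unit $f\in\mathbb C^N$ put $g(f)=f^*Mf$.

*Step 1: an approximate equation.* From (9), (4) and the Cauchy–Schwarz inequality,

$$\|E(S_n-z)^{-1}-M\|\le2\eta^{-3}/N. \tag{11}$$

The same two formulas show that removing one example changes $f^*Rf$ by a variable with second moment at most $4\rho\eta^{-6}/N$. The Efron–Stein inequality therefore gives

$$E|f^*Rf-g(f)|^2\le C\rho\eta^{-6}. \tag{12}$$

Further, $\operatorname{Im}f^*Rf=\eta|Rf|^2\ge\eta\,|(S_{n-1}-\bar z)f|^{-2}$ and $ES_{n-1}^2\le(t^2+t)I$. By Jensen's inequality,

$$c\eta\le\operatorname{Im}g(f)\le1/\eta. \tag{13}$$

Put $w(u)=1/(1+g(u))$ and $T=t\int w(u)uu^*d\nu-zI$. Take expectations in the identity $I+z(S_n-z)^{-1}=\sum_i(S_n-z)^{-1}u_iu_i^*$. By symmetry and (9),

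$$I+zE(S_n-z)^{-1}=t\,E\int\frac{Ruu^*}{1+u^*Ru}\,d\nu .$$

Replace $(1+u^*Ru)^{-1}$ by $w(u)$ on the right. Tested against unit vectors $f,f'$, the error is at most

$$t\Big(E\int|f^*Ru|^2d\nu\Big)^{1/2}\Big(\int|u^*f'|^2\,E\big|(1+u^*Ru)^{-1}-w(u)\big|^2d\nu\Big)^{1/2}\le C\sqrt\rho\,\eta^{-6},$$

by (9), (12) and (13). Together with (11), this gives $\|MT-I\|\le C\sqrt\rho\,\eta^{-6}$. Since

$$-\operatorname{Im}T=\eta I+t\int|w(u)|^2\operatorname{Im}g(u)\,uu^*d\nu\ge\eta I, \tag{14}$$

the matrix $M_0=T^{-1}$ exists and has norm at most $1/\eta$. Hence

$$\|M-M_0\|\le\epsilon:=C\sqrt\rho\,\eta^{-7}.$$

*Step 2: stability.* Put $w_0=1/(1+\gamma)$. By (6),

$$M_0-\gamma I=\gamma M_0(\gamma^{-1}I-T)=t\gamma w_0\int(g(u)-\gamma)\,w(u)\,M_0uu^*\,d\nu. \tag{15}$$

The identity $\operatorname{Im}M_0=M_0(-\operatorname{Im}T)M_0^*$ and (14) give

$$t\int|f^*M_0u|^2|w(u)|^2\operatorname{Im}g(u)\,d\nu\le\operatorname{Im}f^*M_0f\le\operatorname{Im}g(f)+\epsilon .$$

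Define

$$D=\sup_{|f|=1}\frac{|g(f)-\gamma|}{\sqrt{\operatorname{Im}g(f)}},\qquad\alpha=\sqrt t\,|\gamma w_0|.$$

The number $D$ is finite by (13). Applying the Cauchy–Schwarz inequality in (15), we obtain

$$|g(f)-\gamma|\le\epsilon+\alpha D\,(\operatorname{Im}g(f)+\epsilon)^{1/2}.$$

Hence $D\le C\epsilon\eta^{-1/2}+\alpha(1+C\epsilon/\eta)D$.

Since $\mu_t$ has bounded support, $\operatorname{Im}\gamma\ge c\eta$. Taking imaginary parts in (6) therefore gives

$$\alpha^2=1-\eta|\gamma|^2/\operatorname{Im}\gamma\le1-c\eta^2.$$

If $\epsilon\le c'\eta^3$ with $c'$ small enough, it follows that $D\le C\epsilon\eta^{-5/2}$, so $|g(f)-\gamma|\le C\epsilon\eta^{-3}$. Otherwise $|g(f)-\gamma|\le2/\eta\le C\epsilon\eta^{-4}$. The norm of a matrix is at most twice its numerical radius, so (10) follows from these bounds and (11). $\square$

We next use two martingale inequalities. Let $X_j$ be martingale differences, and let $E_j$ denote conditional expectation given the first $j$ steps.

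The matrix Freedman inequality [25] concerns Hermitian $N\times N$ differences. If $\|X_j\|\le B$ and $\|\sum_jE_{j-1}X_j^2\|\le V$ almost surely, then

$$P\Big\{\Big\|\sum_jX_j\Big\|\ge y\Big\}\le2N\exp\Big(-\frac{y^2}{2V+2By/3}\Big).$$

Burkholder's inequality [10] states that, for real differences and $p\ge2$,

$$E\Big|\sum_jX_j\Big|^p\le C_p\Big[E\Big(\sum_jE_{j-1}X_j^2\Big)^{p/2}+\sum_jE|X_j|^p\Big].$$

**Lemma 3.** *Let $h$ be a test function.*

*(a) For $0<y\le1$,*

$$P\{\|\Phi(h(S_n))-\mu_t(h)I\|>y\}\le2N\exp(-cy^2/\rho).$$

*(b) For every $k\ge2$ and every fixed unit vector $f$,*

$$E|f^*h(S_n)f-\mu_t(h)|^{2k}\le C_k\kappa_k.$$

*Proof.* Let $\Delta_j=h(S_n)-h(S_n-u_ju_j^*)$. For vectors $a,b$ we have $\pm\operatorname{Re}(ab^*)\le(aa^*+bb^*)/2$. Hence (8) and (9) give

$$\pm\Delta_j\le D_j:=\int Ku_ju_j^*K^*\,d\pi_j(K). \tag{16}$$

Here $K$ runs over the contractions $\eta R$ and $\eta R^*$, where $R=(S_n-u_ju_j^*-z)^{-1}$, each with weight $|\beta(z)|\eta^{-3}d^2z$. Thus $\pi_j$ has mass at most $C$ and does not depend on $u_j$. In particular, $\operatorname{tr}D_j\le C$, and the average of $D_j$ over $u_j$ is at most $(C/N)I$.

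(a) The martingale differences of $\Phi(h(S_n))$ are

$$X_j=Y_j-E_{j-1}Y_j,\qquad Y_j=E_j\Phi(\Delta_j).$$

Put $Y'_j=E_j\Phi(D_j)$. Then $\pm Y_j\le Y_j'$ and $E_{j-1}Y_j'\le(C/N)I$. By (5), also $\|Y_j'\|\le C\rho$.

The inequalities $\pm Y\le Y'$ imply that $Y=Y'^{1/2}JY'^{1/2}$ with a Hermitian contraction $J$, and hence that $Y^2\le\|Y'\|Y'$. Consequently

$$\|X_j\|\le C\rho,\qquad\sum_jE_{j-1}X_j^2\le\sum_jE_{j-1}Y_j^2\le C\rho I.$$

Freedman's inequality and Lemma 2 prove (a) for $y\ge C\sqrt\rho$. For smaller $y$ the bound is trivial once $c$ is small enough.

(b) By (16) and Jensen's inequality, for every integer $p\ge2$ the average of $|f^*\Delta_jf|^p$ over $u_j$ is at most $C^p\kappa_p/N$. Use this with $p=2$ and $p=2k$. Burkholder's inequality and Lemma 2 then bound the required moment by $C_k(\rho^k+\kappa_{2k})$. By (3), both terms in parentheses are at most $\kappa_k$. $\square$

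The last lemma is deterministic. It describes the effect of one example.

**Lemma 4.** *Let $A$ be Hermitian, $\theta>0$ and $z\in\mathbb R$. Let $\Pi$ be a spectral projection of $A$ such that $A-z$ is positive definite on the range of $Q=I-\Pi$. Put*

$$W=\Pi e^{-\theta A},\qquad H=Q(A-z)^{-1}+\theta\Pi,$$

*where the inverse is taken on the range of $Q$. If $\chi=\pm1$ and $1+\chi u^*Hu>0$, then*

$$\operatorname{tr}e^{-\theta(A+\chi uu^*)}\le\operatorname{tr}e^{-\theta A}+e^{-\theta z}-\chi\theta\,\frac{u^*Wu}{1+\chi u^*Hu}. \tag{17}$$

*Proof.* Put $p=\Pi u$, $q=Qu$, $r=q^*(A-z)^{-1}q$ and $\omega=1/(1+\chi r)>0$. Direct expansion gives

$$\chi uu^*-\chi\omega pp^*+qq^*/r=dd^*\ge0,\qquad d=\sqrt{r\omega}\,p+\chi q/\sqrt{r\omega}.$$

(If $q=0$, omit $qq^*/r$ and take $d=0$.) Write $A_\Pi,A_Q$ for the two blocks of $A$. We have shown that

$$A+\chi uu^*\ge(A_\Pi+\chi\omega pp^*)\oplus(A_Q-qq^*/r).$$

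Since $\operatorname{tr}e^{-\theta X}$ decreases in $X$, it suffices to estimate the two blocks.

The second block is at least $zI$, by the definition of $r$. Its eigenvalues interlace those of $A_Q$. It therefore contributes at most $e^{-\theta z}+\operatorname{tr}e^{-\theta A_Q}$.

For the first block we may assume $p\ne0$. Put $y=\chi\theta\omega|p|^2$, so that $1+y=\omega(1+\chi u^*Hu)>0$. The Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}e^Xe^Y$ bounds the contribution of this block by

$$\operatorname{tr}e^{-\theta A_\Pi}+(e^{-y}-1)\frac{u^*Wu}{|p|^2}.$$

The inequality $e^{-y}-1\le-y/(1+y)$, valid for $y>-1$, now gives (17). $\square$

## 5. STABILITY OF ALGORITHM B)

Given $0<\delta<1$ and $\Lambda\ge2$, fix two smooth functions.

- The function $\psi_1$ takes values in $[0,1]$. It equals $1$ on $(-\infty,-\delta]$ and $0$ on $[0,\infty)$.
- The function $\psi_2$ has compact support in $(-2\delta,\infty)$. It satisfies $0\le\psi_2(y)\le1/(y+2\delta)$ there, with equality on the right for $-\delta\le y\le\delta^{-1}+b_+(\Lambda)$.

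For $0\le b\le b_+(\Lambda)$, the functions $\psi_i(x-b)$ and $\psi_i(b-x)$ are test functions with uniform constants.

**Theorem 1.** *For every $\varepsilon>0$ there are $c,C>0$, depending only on $\varepsilon$, such that (2) holds for every $N$, every balanced $v\in\mathbb C^N$ and every $n\ge N$. If $N\to\infty$, $n/N\to\tau\in(1,\infty)$ and $\rho\ln^3N\to0$, then*

$$\lambda_{\min}(G)\to(1-\tau^{-1/2})^2\quad\text{in probability.} \tag{18}$$

*Proof.* The case $n=N$ of (2) is trivial. We first treat $N<n\le\Lambda N$, allowing constants to depend on $\delta$ and $\Lambda$.

Put $\theta=(c_1/\rho)^{1/3}$, where $c_1\le1$ is a small constant chosen below. By (3), $\theta\le N$. We may assume $\theta\ge\max(1,\ln N)$, since otherwise (2) is trivial for suitable constants. Let

$$Z_n=\operatorname{tr}e^{-\theta S_n}\le N.$$

*Step 1: a likely event.* Put $b=b_-(t)$ and $z_n=b-2\delta$. We shall use Lemma 4 with $A=S_n$, $\chi=1$, $z=z_n$, and with $\Pi$ the spectral projection for $(-\infty,b-\delta]$. Then

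$$0\le H\le\theta\psi_1(S_n-b)+\psi_2(S_n-b)+\delta I.$$

Since $t>1$, the law $\mu_t$ is carried by $[b,\infty)$. So the $\mu_t$-integral of $\psi_1(x-b)$ is zero, and by (7) that of $\psi_2(x-b)$ is at most $1/(\sqrt t-1)$.

Apply Lemma 3(a) to both functions with $y=\delta/\theta$. The event

$$\Omega_n=\Big\{\|\Phi(H)\|\le\frac1{\sqrt t-1}+3\delta\Big\}$$

then fails with probability at most

$$4N\exp\Big(-\frac{c_2}{\theta^2\rho}\Big)=4Ne^{-c_2\theta/c_1},$$

where $c_2$ does not depend on $c_1$. Choose $c_1\le c_2/(\Lambda+4)$. This probability is then at most $e^{-\Lambda\theta}/N$.

*Step 2: adding an example.* We have

$$\int u^*Wu\,d\nu=\operatorname{tr}W,\qquad\int(u^*Wu)(u^*Hu)\,d\nu=\operatorname{tr}W\Phi(H).$$

By Jensen's inequality, on $\Omega_n$,

$$\int\frac{u^*Wu}{1+u^*Hu}\,d\nu\ge\frac{\operatorname{tr}W}{1+\|\Phi(H)\|}\ge\omega_n\operatorname{tr}W,\qquad\omega_n:=\Big(1+\frac1{\sqrt t-1}+3\delta\Big)^{-1}.$$

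Also $\operatorname{tr}W\ge Z_n-Ne^{-\theta z_n}$. Averaging (17) over $u_{n+1}$, we get on $\Omega_n$

$$E(Z_{n+1}\mid u_1,\dots,u_n)\le(1-\theta\omega_n/N)Z_n+(1+\theta)e^{-\theta z_n}.$$

The complement of $\Omega_n$ contributes at most $e^{-\Lambda\theta}\le e^{-\theta z_n}$ to $EZ_{n+1}$. Hence

$$EZ_{n+1}\le e^{-\theta\omega_n/N}EZ_n+(2+\theta)e^{-\theta z_n}. \tag{19}$$

*Step 3: summation.* The rate $\omega_n$ matches the velocity $b_-'(t)=1-t^{-1/2}$ of the lower edge:

$$b_-'(t)-3\delta\le\omega_n\le b_-'(t).$$

Put $a_n=N^{-1}\sum_{N<j<n}\omega_j$. Since $b_-(1)=0$ and $b'_-$ is increasing and lies in $[0,1]$,

$$b_-(t)-3\Lambda\delta-1/N\le a_n\le b_-(t).$$

In particular $a_{n+1}-z_n\le2\delta+1/N$. Multiply (19) by $e^{\theta a_{n+1}}$ and sum, starting from $Z_{N+1}\le N$. This gives

$$e^{\theta a_n}EZ_n\le CN\theta e^{2\delta\theta}.$$

By Markov's inequality,

$$P\{\lambda_{\min}(S_n)\le b_-(t)-(3\Lambda+4)\delta\}\le CN\theta e^{-2\delta\theta}\le C'Ne^{-\delta\theta}.$$

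Take $\delta=\varepsilon/(3\Lambda+4)$, where we may assume $\varepsilon<1$. Since $G=S_n/t$ and $t\ge1$, this proves (2) for $n\le\Lambda N$.

*Step 4: long learning sequences.* Choose an even integer $\Lambda$ with $(1-\sqrt{2/\Lambda})^2\ge1-\varepsilon/4$. If $n>\Lambda N$, split the examples into groups of sizes between $\Lambda N/2$ and $\Lambda N$. Then $G$ is a convex combination of the Gram matrices of the groups. Use the concavity of $\lambda_{\min}$ and the case already proved, with $\varepsilon/4$, to get

$$E\big(1-\varepsilon/2-\lambda_{\min}(G)\big)_+\le CN\exp(-c\rho^{-1/3}).$$

Markov's inequality completes the proof of (2).

*Step 5: the limit.* The lower bound in (18) follows from (2). Since $\Phi$ preserves the trace, Lemma 3(a) shows that

$$N^{-1}\operatorname{tr}h(S_n)\to\mu_\tau(h)\quad\text{in probability} \tag{20}$$

for every test function, as soon as $\rho\ln N\to0$. Take $h\ge0$ supported in a small neighbourhood of $b_-(\tau)$, with $\mu_\tau(h)>0$. Then $S_n$ has an eigenvalue in this neighbourhood with probability tending to one. This is the required upper bound. $\square$

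**Remark 1.** A logarithmic condition on $\rho$ cannot be avoided. Divide the coordinates into blocks of size $d\sim(\ln N)/(2\tau)$. Choose a block at random, and let $v$ be uniform on its real sphere of radius $\sqrt N$. This vector is balanced, and $\rho=3/(d+2)$ is of order $1/\ln N$.

Each block receives no example with probability $N^{-1/2+o(1)}$, and these events are pairwise negatively correlated. So $G$ is singular with probability tending to one. We do not know whether $\rho\ln^3N\to0$ can be weakened to $\rho\ln N\to0$.

**Remark 2.** The norm of $v$ need not be constant. Suppose that $Evv^*=I$, that $|v|^2\le D$ for an integer $D>N$, and that $E|f^*v|^4\le\rho D$ for all unit $f$. Append to $v$ the vector $\sqrt{D-|v|^2}\,\zeta$, with $\zeta$ independent and uniform on the unit sphere of $\mathbb R^{D-N}$.

The result is balanced in dimension $D$. Since $E(D-|v|^2)^2\le D(D-N)$, its parameter $\kappa_2$ is at most $8\rho+24/(D-N)$. The matrix $G$ is a principal submatrix of the new Gram matrix. So (2) holds for $n\ge D$, with $D$ in place of $N$ and this number in place of $\rho$.

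Adding an example can create a large eigenvalue, although it can never create a small one. For the upper edge we therefore control every single example, at the price of a stronger assumption.

**Theorem 2.** *Let $v\in\mathbb C^N$ be balanced, $N\to\infty$ and $n/N\to\tau\in(0,\infty)$. Suppose that $N\kappa_k\ln^{2k}N\to0$ for some fixed $k\ge2$. Then*

$$\lambda_{\max}(G)\to(1+\tau^{-1/2})^2\quad\text{in probability.} \tag{21}$$

*If $\tau>1$, then (18) holds as well.*

*Proof.* By (3), $\rho\le N^{-1/(k-1)}$ for large $N$. So Theorem 1 gives the last assertion, and (20) gives the lower bound in (21).

For the upper bound, fix $\delta$ and $\Lambda>\max(2,\tau)$. Put $\theta=2\delta^{-1}\ln N$ and $Z_j=\operatorname{tr}e^{\theta S_j}$. For $0\le j<n$, let

$$t_j=j/N,\qquad b=b_+(t_j),\qquad z_j=b+2\delta.$$

We use Lemma 4 with $A=-S_j$, $\chi=-1$, $z=-z_j$, and with $\Pi$ the spectral projection of $S_j$ for $[b+\delta,\infty)$. Then

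$$H\le\theta\psi_1(b-S_j)+\psi_2(b-S_j).$$

The $\mu_{t_j}$-integral of $\psi_1(b-x)$ is zero. Put $\delta'=\delta/(b_+(\Lambda)+2)$. By (7), the integral of $\psi_2(b-x)$ is at most

$$\int\frac{d\mu_{t_j}}{b+2\delta-x}\le\frac b{b+2\delta}\cdot\frac1{\sqrt{t_j}+1}\le\frac{1-2\delta'}{\sqrt{t_j}+1}.$$

Call the example $u_{j+1}$ *regular* if

$$u_{j+1}^*Hu_{j+1}\le\frac{1-\delta'}{\sqrt{t_j}+1}.$$

It is independent of $S_j$, so Lemma 3(b) applies conditionally on it. By Markov's inequality, it fails to be regular with probability at most $C\theta^{2k}\kappa_k$. Let $\Gamma_j$ be the event that the first $j$ examples are regular. Our assumption gives $P(\Gamma_n)\to1$.

For a regular example, (17) reads

$$Z_{j+1}\le Z_j+e^{\theta z_j}+\theta\omega_j\,u_{j+1}^*Wu_{j+1},\qquad\omega_j:=\frac{\sqrt{t_j}+1}{\sqrt{t_j}+\delta'}.$$

The conditional mean of $u_{j+1}^*Wu_{j+1}$ is $\operatorname{tr}W/N\le Z_j/N$. Hence

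$$E(Z_{j+1};\Gamma_{j+1})\le e^{\theta\omega_j/N}E(Z_j;\Gamma_j)+e^{\theta z_j}. \tag{22}$$

For $j\ge1$ we have $\omega_j\le1+t_j^{-1/2}=b_+'(t_j)$. As $b_+'$ is decreasing,

$$\omega_j/N\le b_+(t_j)-b_+(t_{j-1}).$$

Also $\omega_0/N\le1=b_+(0)$ for large $N$. Iterating (22) from $Z_0=N$, we obtain

$$E(Z_n;\Gamma_n)\le(1+\Lambda)Ne^{\theta(b_+(t)+2\delta)}.$$

Thus $P\{\lambda_{\max}(S_n)\ge b_+(t)+3\delta,\ \Gamma_n\}\le(1+\Lambda)/N$. Since $\delta$ is arbitrary, (21) follows. $\square$

## 6. THE CHOICE OF THE NET STRUCTURE

We return to $v=\bigotimes_j\phi(x^{(j)})$. Throughout this section $N=l^s\to\infty$ and $n/N\to\tau\in(1,\infty)$.

**Choice of the orthogonal system.** For fixed $l$ there is only one obstruction to the lower limit.

**Theorem 3.** *Let $l\ge2$ and the law of the balanced vector $\phi\in\mathbb C^l$ be fixed, and let $s\to\infty$.*

*(a) The limit (18) holds if and only if there is no unit vector $f$ with $|f^*\phi|^2\in\{0,l\}$ almost surely. If such a vector exists, then $\liminf P\{G\text{ is singular}\}\ge e^{-\tau}$.*

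*(b) If $\phi$ lies on each fixed complex line through the origin with probability zero, then both (18) and (21) hold. This applies to the trigonometric net and to the weighted Legendre net.*

*Proof.* (a) The variable $\xi_f=|f^*\phi|^2/l$ takes values in $[0,1]$ and has mean $1/l$. We have $\kappa_2(\phi)=l\max_fE\xi_f^2$. This equals one exactly when some $\xi_f$ takes only the values $0$ and $1$.

If no such $f$ exists, Lemma 1 gives $\rho\le\kappa_2(\phi)^s=N^{-c}$ with $c>0$, and Theorem 1 applies.

If such an $f$ exists, put $F=f^{\otimes s}$. Then $P\{F^*v\ne0\}=1/N$. Hence $GF=0$ with probability $(1-1/N)^n\to e^{-\tau}$.

(b) As $k\to\infty$, the continuous functions $f\mapsto E\xi_f^k$ decrease to zero on the unit sphere. By Dini's theorem, $\kappa_k(\phi)\le l^{-2}$ for some $k$. Lemma 1 gives $\kappa_k(v)\le N^{-2}$, and Theorem 2 applies. In both named nets the direction of $\phi(x)$ determines $x\in(-1,1)$, so the assumption is satisfied. $\square$

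**Remark 3.** For $\phi$ uniform on the complex sphere of radius $\sqrt l$, one has $\kappa_4(\phi)\le24/l^3$. Combined with the preceding proof for $2\le l<24$, this gives a single $k$ with $\kappa_k(\phi)\le l^{-2}$ for all $l\ge2$. So both limits hold for random product states whenever $N\to\infty$, with no restriction on the number of factors. This extends the limit for the largest eigenvalue in [2].

**Number of inputs.** For the trigonometric net, $l$ may grow too. The change of behaviour occurs when $s$ is of order $\ln\ln N$.

**Theorem 4.** *Consider the trigonometric net, with $s$ and odd $l\ge3$ varying arbitrarily.*

*(a) If $s\ge100\ln\ln N$, then (18) holds.*

*(b) If $s=o(\ln\ln N)$, then $\lambda_{\min}(G)\to0$ in probability.*

*Proof.* (a) The function $\xi(x)=|f^*\phi(x)|^2/l$ is a trigonometric polynomial in $\pi x$ of degree at most $l-1$. It takes values in $[0,1]$ and has mean $1/l$. If $\max\xi\le3/4$, then $lE\xi^2\le3/4$.

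Otherwise $\xi$ crosses the range $[1/2,3/4]$ on two disjoint arcs of the circle. Bernstein's inequality for $\xi-1/2$ gives $|\xi'|\le\pi l/2$. So each arc has probability at least $1/(4\pi l)$. On these arcs $\xi(1-\xi)\ge3/16$, and therefore

$$1-lE\xi^2=lE\xi(1-\xi)\ge\frac3{32\pi}.$$

Thus $\kappa_2(\phi)\le1-3/(32\pi)\le e^{-0.0302}$ for every $l$. By Lemma 1, $\rho\le(\ln N)^{-3.02}$, and Theorem 1 applies.

(b) We look for a hole among the inputs, the familiar obstruction in random sampling (cf. [6]). Regard $[-1,1]^s$ as a torus. Put $j=(l+1)/2$, and let $F_1$ be the multiple of

$$\big(\sin(j\pi x/2)/\sin(\pi x/2)\big)^2$$

with $EF_1^2=1$. It lies in the span of $\phi$, and the usual Jackson kernel estimate gives $Ex^2F_1^2\le C/l^2$.

Fix $K>1$. Every translate of $F(x)=\prod_iF_1(x^{(i)})$ is an output of the net with a unit weight vector. By Markov's inequality, the mass of its square outside the ball of radius $K\sqrt s/l$ around its centre is at most $C/K^2$.

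Such a ball has probability $p\le(3K)^s/N$, and $(3K)^s=(\ln N)^{o(1)}$. It is therefore empty with probability $(1-p)^n=N^{-o(1)}$. For large $N$ the torus contains at least $\lfloor l/(K\sqrt s)\rfloor^s\ge\sqrt N$ disjoint balls of this size. Fix such a family, and let $X$ count its empty balls. Then $EX\to\infty$. Since $(1-2p)^n\le(1-p)^{2n}$, also $\operatorname{var}X\le EX$.

Given that a ball is empty, the inputs are independent and uniform on its complement. Using the corresponding translate of $F$ as a trial function, we see that the conditional mean of $\lambda_{\min}(G)$ is at most $2C/K^2$. Summing over the balls gives

$$E\big(X\lambda_{\min}(G)\big)\le2CK^{-2}EX.$$

By the inequalities of Chebyshev and Markov,

$$P\{\lambda_{\min}(G)>\varepsilon\}\le\frac4{EX}+\frac{4C}{\varepsilon K^2}.$$

Let $N\to\infty$ and then $K\to\infty$. $\square$

**Remark 4.** Theorem 1 also covers nets pruned in advance. For example, take uniform inputs in $\{-1,1\}^s$ and retain all monomials of degree at most $d\le s/10$, where $d\ge1$. Their number $N$ is at least $10^d$. Bonami's inequality [8] gives $E|f^*v|^4\le9^d$ for unit $f$. Hence $\rho\le N^{-0.04}$, and (18) holds.

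**Accuracy and time of learning.** Let $v(x)$ be real and balanced, and let

$$y_i=m(x_i)+\varepsilon_i.$$

Assume that $m$ is square integrable, and that the errors are uncorrelated, have mean zero and variance $\sigma^2$, and are independent of the inputs. Let $m_N$ be the orthogonal projection of $m$ on the span of $v$, and put $e_N^2=\|m-m_N\|^2$. Norms are taken with respect to the input law. The output of Algorithm B) is $\tilde m=\tilde a^Tv$.

**Corollary.** *Suppose that $\rho\ln^3N\to0$. There are events $\mathcal E_N$, depending on the inputs and with probability tending to one, on which $G$ is invertible and*

$$E\big(\|m-\tilde m\|^2\mid x_1,\dots,x_n\big)=e_N^2+B_N+\sigma^2V_N.$$

*Here $V_N\to1/(\tau-1)$ in probability, $B_N\ge0$, and*

$$E(B_N;\mathcal E_N)\le\Big(\frac\tau{(\sqrt\tau-1)^4}+o(1)\Big)e_N^2.$$

*If the assumption of Theorem 2 also holds, then each epoch of the iteration*

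$$a\leftarrow a-\frac\tau{\tau+1}(Ga-\hat a)$$

*multiplies $|a-\tilde a|$ by at most $2\sqrt\tau/(\tau+1)+o_P(1)$.*

*Proof.* By (18), we may take $\mathcal E_N=\{\lambda_{\min}(G)\ge(1-\tau^{-1/2})^2-o(1)\}$ with a suitable deterministic $o(1)$. The usual bias–variance decomposition holds with

$$V_N=N^{-1}\operatorname{tr}S_n^{-1},\qquad B_N=|G^{-1}d|^2,\qquad d=n^{-1}\sum_i(m-m_N)(x_i)\,v(x_i).$$

The summands of $d$ are centred and $|v|^2=N$. So $E|d|^2=Ne_N^2/n$, which gives the bound on $B_N$.

On $[b_-(\tau)/2,\infty)$, the function $1/x$ is a uniform limit of test functions. Hence (20) and (7) give the limit of $V_N$.

Finally, (18) and (21) give $\|I-\tau G/(\tau+1)\|\to2\sqrt\tau/(\tau+1)$ in probability. $\square$

The noise term $\sigma^2/(\tau-1)$ is the same as for Gaussian regressors; see [19]. The Corollary holds on events of high probability, and we make no claim about the risk averaged over their complements. For a trigonometric net with fixed $l$ and many inputs, it shows that neither the number of examples per weight nor the number of epochs needed for a given relative accuracy has to grow with $s$.
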